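# Hennessy–Milner theorems for fuzzy directed simulations with few connectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen proved a Hennessy–Milner theorem for fuzzy directed simulations between image-finite fuzzy Kripke models over linear, complete and right-continuous residuated lattices. His logic has a truth constant $a$, a multiplication $a\otimes\varphi$ and an implication $a\to\varphi$ for every truth value $a$, and he asked whether the multiplications can be omitted. We show that, over a linear complete residuated lattice, they can be omitted exactly when $\otimes$ is the minimum. For every left-continuous t-norm, we then determine all choices of constants, multiplications and implications for which the theorem holds. For the product t-norm, $\frac12\otimes\varphi$ and $\frac13\otimes\varphi$ suffice, besides $0,1,\wedge,\vee$ and the modalities. Finally, allowing arbitrary connectives, we prove that a left-continuous t-norm admits such a theorem with finitely many connectives exactly when it is continuous and has a least positive idempotent. In particular, three binary connectives suffice for the Łukasiewicz t-norm, whereas no finite set suffices for the Gödel t-norm.

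## 1. Introduction

A Hennessy–Milner theorem says that a logic detects all the differences between states that a behavioral relation detects [8]. For modal logic without negation, the appropriate relation is the directed simulation of Kurtonina and de Rijke [10]. In fuzzy systems the relation may itself be fuzzy, and the logic must then recover its exact degrees. Results of this kind for fuzzy bisimulations are given in [13, 15, 16].

The closest earlier work is that of Nguyen [14], who introduced fuzzy directed simulations. By [14, Theorem 3.7], over a linear and complete residuated lattice with right-continuous multiplication, the greatest fuzzy directed simulation between image-finite models $\mathcal M$ and $\mathcal M'$ is
$$Z(x,x')=\bigwedge_\varphi\big(\varphi^{\mathcal M}(x)\Rightarrow\varphi^{\mathcal M'}(x')\big).$$
Here $\varphi$ ranges over the positive formulas of the logic $fK_\otimes$. These are built from propositions using $\wedge$, $\vee$, boxes, diamonds and, for every truth value $a$, the constructors $a$, $a\otimes\varphi$ and $a\to\varphi$.

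Infinite families of connectives are also usual for behavioral distances. The probabilistic logic of [4] has all rational shifts. The coalgebraic theorem of Forster et al. [7], which covers some non-linear quantales, uses two unary connectives for each truth value. Beohar et al. eliminate shifts for simulation distance on metric transition systems [1], and reduce expressiveness to a condition on modal depth one in a categorical setting [2]. For crisp bisimilarity in many-valued modal logics, algebraic criteria are due to Marti and Metcalfe [11], Bílková and Dostál [3], and Diaconescu [6].

### 1.1. Motivation

The first remark after [14, Corollary 3.8] leaves open whether the theorem survives the removal of $a\otimes\varphi$. This is one instance of a wider problem. Over $[0,1]$, the theorem uses continuum many connectives, while its classical counterpart needs only the lattice operations. We ask which of these connectives are needed, and whether finitely many connectives, of any kind, can replace them.

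### 1.2. Our contributions

Call a set of connectives *expressive* if, together with $0,1,\wedge,\vee$ and the modalities, it gives the above equality for all image-finite models. We prove the following.

- Over a linear complete residuated lattice, the constants and the implications $a\to\varphi$ form an expressive set iff $\otimes=\wedge$ (Theorem 3.5). This answers the question of [14].
- For every left-continuous t-norm, we describe explicitly all expressive sets of constants, multiplications and implications (Theorem 4.1).
- A left-continuous t-norm has a finite expressive set iff it is continuous and has a least positive idempotent. Six connectives of arity at most two are then enough (Theorem 5.1).

The common tool is a depth-one criterion (Lemma 3.2) in the spirit of [2, 3, 11]. Its sufficiency part follows the pattern of the proof in [14]. The criterion also extends the theorem of [14] to non-linear right-continuous lattices, with simulations defined by suprema. Moreover, it extends all our positive results to infinitely branching models whose transition degrees vanish at infinity.

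### 1.3. The structure of this work

Section 2 fixes the terminology. Section 3 treats complete residuated lattices in general. Sections 4 and 5 contain the two classifications for t-norms, and Section 6 gives conclusions. The longer proofs are collected in Appendix A.

## 2. Preliminaries

### 2.1. Residuated lattices and t-norms

Throughout, $\mathcal L=\langle L,\le,\otimes,\Rightarrow,0,1\rangle$ is a *complete residuated lattice*. That is, $L$ is a complete lattice with bounds $0$ and $1$, $\langle L,\otimes,1\rangle$ is a commutative monoid, and $a\otimes b\le c$ iff $a\le(b\Rightarrow c)$. Thus $\otimes$ distributes over joins, $a\Rightarrow\cdot$ preserves meets, and $\cdot\Rightarrow b$ turns joins into meets. For tuples of equal length, put $(\bar a\Rightarrow\bar b)=\bigwedge_j(a_j\Rightarrow b_j)$.

We call $\mathcal L$ *right-continuous* if, for all $a,b\in L$ and every non-empty down-directed $Y\subseteq L$,
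$$\Big(a\otimes\bigwedge Y\Big)\vee b=\bigwedge_{c\in Y}\big((a\otimes c)\vee b\big).\tag{1}$$
For linear $\mathcal L$, this is the right-continuity of $\otimes$ assumed in [14]. Every finite $\mathcal L$ satisfies (1). When $L$ is the chain $[0,1]$, the possible multiplications are the left-continuous t-norms, and (1) says that $\otimes$ is continuous.

Let $\otimes$ be a continuous t-norm. Its set $E$ of idempotents is closed, and the maximal open intervals of $[0,1]\setminus E$ are its *components*. We use the Mostert–Shields theorem [9, 12] in the following form.

**(T1)** If $e\in E$ and $a\le e\le b$, then $a\otimes b=a$. Consequently, for $e\in E$:

- $e\otimes a=\min(e,a)$;
- $(a\Rightarrow b)=b$ if $b<e\le a$;
- $(a\Rightarrow b)<e$ if $b<\min(a,e)$.

**(T2)** For each component $I=(\alpha,\beta)$ there are $\ell\in\{1,\infty\}$ and a decreasing bijection $\theta=\theta_I:[\alpha,\beta]\to[0,\ell]$ with the following property. Extend $\theta$ by $0$ on $[\beta,1]$. Then $[\alpha,1]$ is closed under $\otimes$ and $\Rightarrow$, and on this interval
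$$\theta(a\otimes b)=\min(\ell,\theta a+\theta b),\qquad \theta(a\Rightarrow b)=\begin{cases}\theta b-\theta a&\text{if }\theta a<\theta b,\\0&\text{otherwise.}\end{cases}$$

The component is a *Łukasiewicz component* if $\ell=1$, and a *product component* if $\ell=\infty$. In the latter case, $\theta$ is unique up to a positive factor.

### 2.2. Fuzzy modal logics

A *signature* consists of non-empty sets $\Sigma_A$ of actions and $\Sigma_P$ of propositions. A *connective* is any map $g:L^n\to L$ with $n\ge0$. For a set $\Gamma$ of connectives, the *$\Gamma$-formulas* are
$$\varphi::=0\mid1\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid g(\varphi,\dots,\varphi)\mid\langle\varrho\rangle\varphi\mid[\varrho]\varphi,$$
where $p\in\Sigma_P$, $g\in\Gamma$ and $\varrho\in\Sigma_A$. A *term function* is a composition of projections, $0,1,\wedge,\vee$ and members of $\Gamma$.

A *fuzzy Kripke model* $\mathcal M$ has a non-empty domain $\Delta^{\mathcal M}$ and maps $p^{\mathcal M}:\Delta^{\mathcal M}\to L$ and $\varrho^{\mathcal M}:\Delta^{\mathcal M}\times\Delta^{\mathcal M}\to L$. We omit the superscripts, using primed letters for the states of $\mathcal M'$. Connectives are evaluated pointwise, and
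$$(\langle\varrho\rangle\varphi)(x)=\bigvee_y\big(\varrho(x,y)\otimes\varphi(y)\big),\qquad([\varrho]\varphi)(x)=\bigwedge_y\big(\varrho(x,y)\Rightarrow\varphi(y)\big).$$

The model is *image-finite* if $\{y\mid\varrho(x,y)>0\}$ is finite for all $x$ and $\varrho$. It is *almost image-finite* if, for all $x$ and $\varrho$,
$$\bigwedge_{F\text{ finite}}\ \bigvee_{y\notin F}\varrho(x,y)=0.$$
Over $[0,1]$, this means that $\{y\mid\varrho(x,y)>\varepsilon\}$ is finite for every $\varepsilon>0$.

Write $\mu_a(x)=a\otimes x$ and $\nu_a(x)=(a\Rightarrow x)$. For $C,S,T\subseteq L$, let
$$\Gamma(C,S,T)=C\cup\{\mu_a\mid a\in S\}\cup\{\nu_a\mid a\in T\},$$
where the members of $C$ are nullary connectives. In the terminology of [14], the positive formulas of $fK_\otimes$ are the $\Gamma(L,L,L)$-formulas, and those of $fK$ are the $\Gamma(L,\emptyset,L)$-formulas.

A connective $g$ is *non-expansive* if $(\bar a\Rightarrow\bar b)\le(g(\bar a)\Rightarrow g(\bar b))$ for all $\bar a,\bar b$. Equivalently, if $z\otimes a_j\le b_j$ for all $j$, then $z\otimes g(\bar a)\le g(\bar b)$. Non-expansive connectives are monotone and closed under composition. They include the constants, $\wedge$, $\vee$, $\mu_a$ and $\nu_a$.

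### 2.3. Fuzzy directed simulations

A *fuzzy directed simulation* between $\mathcal M$ and $\mathcal M'$ is a map $Z:\Delta^{\mathcal M}\times\Delta^{\mathcal M'}\to L$ that satisfies, for all propositions, actions and states,
$$Z(x,x')\otimes p(x)\le p(x'),\tag{2}$$
$$Z(x,x')\otimes\varrho(x,y)\le\bigvee_{y'}\big(\varrho(x',y')\otimes Z(y,y')\big),\tag{3}$$
$$Z(x,x')\otimes\varrho(x',y')\le\bigvee_{y}\big(\varrho(x,y)\otimes Z(y,y')\big).\tag{4}$$
We use suprema, as is done for fuzzy automata in [5]. For linear $\mathcal L$ and image-finite models they are attained, and the definition is that of [14].

Put
$$Z_\Gamma(x,x')=\bigwedge\{\varphi(x)\Rightarrow\varphi(x')\mid\varphi\text{ is a $\Gamma$-formula}\}.$$
We call $\Gamma$ *expressive* if, for every signature and all image-finite $\mathcal M$ and $\mathcal M'$, the relation $Z_\Gamma$ is the greatest fuzzy directed simulation between them.

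## 3. Expressiveness over complete residuated lattices

We start with a variant of [14, Lemma 3.6] that needs no assumption on the models.

**Lemma 3.1.** *If all members of $\Gamma$ are non-expansive, then $Z\le Z_\Gamma$ for every fuzzy directed simulation $Z$.*

A *test* is a non-empty finite family $X$ of triples $(r_i,\bar s_i,\bar t_i)$, where $r_i\in L$ and $\bar s_i,\bar t_i$ are tuples over $L$ of the same positive length. It is *simple* if all the tuples have length one. Its *value* is
$$w(X)=\bigvee_i\big(r_i\otimes(\bar s_i\Rightarrow\bar t_i)\big).$$
A pair $(u,v)\in L^2$ is

- a *$\Diamond$-solution* of $X$ if there are term functions $f_i$ with $u\le f_i(\bar s_i)$ and $r_i\otimes f_i(\bar t_i)\le v$ for all $i$;
- a *$\Box$-solution* of $X$ if there are term functions $f_i$ with $r_i\otimes u\le f_i(\bar s_i)$ and $f_i(\bar t_i)\le v$ for all $i$.

If the members of $\Gamma$ are non-expansive, then $(\bar s_i\Rightarrow\bar t_i)\otimes f_i(\bar s_i)\le f_i(\bar t_i)$. Hence every solution of either kind satisfies
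$$w(X)\le(u\Rightarrow v).\tag{5}$$
We say that $\Gamma$ *passes* $X$ if, for each of the two kinds, the infimum of $u\Rightarrow v$ over the solutions of that kind is at most $w(X)$. Tests of value $1$ are always passed.

**Lemma 3.2.** *The following are equivalent:*

- *(a) $\Gamma$ is expressive;*
- *(b) $Z_\Gamma$ is the greatest fuzzy directed simulation between any two almost image-finite models, over any signature;*
- *(c) the members of $\Gamma$ are non-expansive, $\mathcal L$ is right-continuous, and $\Gamma$ passes every test.*

*If $\mathcal L$ is linear, simple tests suffice in (c). If $L$ is the chain $[0,1]$, then (a) is equivalent to its restriction to any one fixed signature.*

For $\Gamma(L,L,L)$, the pair $(1,w(X))$ is a solution of both kinds. Take $f_i(\bar x)=(\bar s_i\Rightarrow\bar x)$ for the first and $f_i(\bar x)=r_i\otimes(\bar s_i\Rightarrow\bar x)$ for the second. This gives the following extension of [14, Theorem 3.7].

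**Corollary 3.3.** *$\Gamma(L,L,L)$ is expressive iff $\mathcal L$ is right-continuous.*

We now remove the multiplications.

**Example 3.4.** Suppose that the lattice $L$ is distributive and $a\otimes a<a$. Use one action $\varrho$ and one proposition $p$, and define two models.

- $\mathcal M$ has the states $x,y$, with $\varrho(x,y)=a$ and $p(y)=1$.
- $\mathcal M'$ has the states $x',y',z'$, with $\varrho(x',y')=\varrho(x',z')=a$, $p(y')=a$ and $p(z')=1$.

All other values are $0$. Every $\Gamma(L,\emptyset,L)$-formula $\psi$ satisfies
$$a\wedge\psi(y)\le\psi(y')\le\psi(y)=\psi(z').$$
This follows by induction on $\psi$. At these three states, boxes have the value $1$ and diamonds the value $0$. The step for $\vee$ uses distributivity. The step for $\nu_c$ uses $a\wedge(c\Rightarrow b)\le(c\Rightarrow(a\wedge b))$. The other steps are immediate.

Since $(a\Rightarrow(a\wedge b))=(a\Rightarrow b)$, the formula $[\varrho]\psi$ has the value $a\Rightarrow\psi(y)$ at both $x$ and $x'$. The formula $\langle\varrho\rangle\psi$ has the value $a\otimes\psi(y)$ at both. Thus $x$ and $x'$ agree on all positive formulas of $fK$.

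However, (4) and (2) give $Z(x,x')\otimes a\le a\otimes a<a$ for every fuzzy directed simulation $Z$. Hence $Z(x,x')\ne1$. The missing distinguishing formula is $[\varrho](a\otimes p)$. ∎

**Theorem 3.5.** *Let the lattice $L$ be distributive. Then $\Gamma(L,\emptyset,L)$ is expressive iff $\otimes=\wedge$ and $\mathcal L$ is right-continuous. In particular, for linear $\mathcal L$, it is expressive iff $\otimes=\wedge$.*

*Proof.* If the set is expressive, then $\mathcal L$ is right-continuous by Lemma 3.2, and all elements are idempotent by Example 3.4. Hence $a\wedge b=(a\wedge b)\otimes(a\wedge b)\le a\otimes b\le a\wedge b$. Conversely, if $\otimes=\wedge$, then every $\mu_a$ is a term function and Corollary 3.3 applies. Finally, (1) holds in every complete chain with $\otimes=\wedge$. ∎

## 4. Restricting the constants, multiplications and implications

The multiplications usually cannot all be removed, but most of the vocabulary of $fK_\otimes$ is redundant. The next theorem says exactly what has to remain.

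**Theorem 4.1.** *Let $\otimes$ be a left-continuous t-norm and let $C,S,T\subseteq[0,1]$. Then $\Gamma(C,S,T)$ is expressive iff $\otimes$ is continuous and the following conditions hold.*

- *(i) Every non-empty open interval contained in $E$ meets both $T$ and $C\cup S$.*
- *(ii) For every Łukasiewicz component $I=(\alpha,\beta)$, both $S\cap I$ and $T\cap I$ accumulate at $\beta$.*
- *(iii) For every product component $I=(\alpha,\beta)$, we have $S\cap I\ne\emptyset$, the set $\theta_I((S\cup T)\cap I)$ generates a dense subgroup of $\mathbb R$, and $T\cap I\neq\emptyset$ if $\beta<1$.*

**Example 4.2.** For the three standard t-norms, we obtain the following.

- **Gödel.** The set is expressive iff $T$ and $C\cup S$ are dense in $[0,1]$.
- **Łukasiewicz.** The set is expressive iff both $S$ and $T$ accumulate at $1$. One may take $C=\emptyset$ and $S=T=\{1-1/n\mid n\ge2\}$.
- **Product.** Here $\theta=-\log$. The set $\Gamma(\emptyset,\{\frac12,\frac13\},\emptyset)$ is expressive, since $\log2/\log3$ is irrational. The set $\Gamma([0,1],\{\frac12,\frac14\},\{\frac12,\frac14\})$ is not. ∎

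**Corollary 4.3.** *Let $\otimes$ be a continuous t-norm.*

1. *Some $\Gamma(C,S,\emptyset)$ is expressive iff $\otimes$ is isomorphic to the product t-norm.*
2. *Some finite $\Gamma(C,S,T)$ is expressive iff $E$ is finite and all components are product components. If there are $k$ components, the least possible value of $|C|+|S|+|T|$ is then $2k$.*

*Proof.* In both cases, (i) forces $E$ to have empty interior and (ii) excludes Łukasiewicz components.

If $T=\emptyset$, then (iii) allows only a component ending at $1$, which must therefore be $(0,1)$. The converse follows from Example 4.2.

For the second assertion, (iii) requires at least two elements of $S\cup T$ in each component. So there are finitely many components, and $E$ is finite. Conversely, it is enough to choose $a\in S$ and $b\in T$ in each component with $\theta a/\theta b$ irrational. ∎

## 5. Finite sets of connectives

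Corollary 4.3 concerns only the connectives of $fK_\otimes$. When arbitrary connectives are allowed, many more t-norms admit a finite vocabulary.

**Theorem 5.1.** *For a left-continuous t-norm $\otimes$, the following are equivalent:*

- *(a) some finite set of connectives is expressive;*
- *(b) $\otimes$ is continuous and has a least positive idempotent;*
- *(c) some set of at most six connectives, each of arity at most two, is expressive.*

Under (b), there is a lowest component $(0,e)$, and the t-norm is unrestricted above $e$ apart from continuity. The proof uses the values in $(0,e)$ as names for the multiplications and implications above $e$. If the lowest component is a Łukasiewicz component, we must also generate arbitrarily small shifts from finitely many non-expansive maps. For this purpose, let $b_k=2^{-2^k}$ for $k\ge1$, and define on $[0,1]$
$$A(x,y)=\frac{x+y}2,\qquad B(x,y)=\max\Big\{0,\ \sup_{k\ge1}\big(\min\{x,\,y+b_k\}-b_k^2\big)\Big\},$$
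$$B^*(x,y)=1-B(1-x,1-y).$$
These maps take values in $[0,1]$, are monotone, and are 1-Lipschitz for the maximum norm. A *shift* is a map $x\mapsto\min\{1,\max\{0,x+\delta\}\}$ with $\delta\in\mathbb R$.

**Lemma 5.2.** *Every finite composition of shifts is a uniform limit of unary functions composed from $0,1,A,B$ and $B^*$.*

For the Łukasiewicz t-norm, the expressive set constructed in the proof of Theorem 5.1 is $\{A,B,B^*\}$. The arity bound in the theorem cannot be lowered.

**Proposition 5.3.** *For the Łukasiewicz t-norm, no set consisting of constants and finitely many unary connectives is expressive.*

## 6. Conclusions

We have answered the question of [14] about multiplication by constants. For all left-continuous t-norms, we have determined which parts of the vocabulary of $fK_\otimes$ characterize fuzzy directed simulations between image-finite models, and when a finite vocabulary exists. By Lemma 3.2, both classifications hold for every fixed signature and remain the same for almost image-finite models.

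For other complete residuated lattices, we have only the criterion and its consequences in Section 3. In particular, we do not know whether distributivity is needed in Theorem 3.5.

## Appendix A. Proofs

### Proof of Lemma 3.1

We show $Z(x,x')\otimes\varphi(x)\le\varphi(x')$ by induction on $\varphi$. Propositions are covered by (2), and connectives by non-expansiveness. By (3), for every $y$,
$$Z(x,x')\otimes\varrho(x,y)\otimes\psi(y)\le\bigvee_{y'}\big(\varrho(x',y')\otimes Z(y,y')\otimes\psi(y)\big)\le(\langle\varrho\rangle\psi)(x').$$
Taking the join over $y$ settles $\langle\varrho\rangle\psi$. By (4), for every $y'$,
$$Z(x,x')\otimes([\varrho]\psi)(x)\otimes\varrho(x',y')\le\bigvee_y\big(Z(y,y')\otimes\varrho(x,y)\otimes([\varrho]\psi)(x)\big)\le\bigvee_y\big(Z(y,y')\otimes\psi(y)\big)\le\psi(y').$$
Residuating and taking the meet over $y'$ settles $[\varrho]\psi$. ∎

### Proof of Lemma 3.2

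Clearly (b) implies (a).

**(c) implies (b).** Let $Z=Z_\Gamma$. It satisfies (2), so by Lemma 3.1 only (3) and (4) have to be checked. For a non-empty finite set $\Phi$ of formulas, listed in a fixed order, let $\Phi(y)$ be the tuple of their values at $y$.

For (3), fix $x,y,x',\varrho$ and a finite set $F=\{y'_1,\dots,y'_n\}$. Put $r_i=\varrho(x',y'_i)$ and $r_0=\bigvee_{y'\notin F}\varrho(x',y')$. Consider the test consisting of $(r_0,1,1)$ and the triples $(r_i,\Phi(y),\Phi(y'_i))$ for $1\le i\le n$. Given a $\Diamond$-solution $(u,v)$ with term functions $f_0,\dots,f_n$, let
$$\psi=f_0(1)\wedge f_1(\Phi)\wedge\dots\wedge f_n(\Phi).$$
Then $(\langle\varrho\rangle\psi)(x)\ge\varrho(x,y)\otimes u$ and $(\langle\varrho\rangle\psi)(x')\le v$. Hence $Z(x,x')\otimes\varrho(x,y)\le(u\Rightarrow v)$. As the test is passed,
$$Z(x,x')\otimes\varrho(x,y)\le r_0\vee\bigvee_{i=1}^n\Big(r_i\otimes\big(\Phi(y)\Rightarrow\Phi(y'_i)\big)\Big).$$

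The values $\Phi(y)\Rightarrow\Phi(y'_i)$ decrease as $\Phi$ grows, and their meet is $Z(y,y'_i)$. By taking unions, the inequality remains true with a different set $\Phi_i$ for each $i$. Applying (1) once for each $i$, we get
$$Z(x,x')\otimes\varrho(x,y)\le r_0\vee\bigvee_{y'}\big(\varrho(x',y')\otimes Z(y,y')\big).$$
As $F$ varies, the values $r_0$ form a down-directed set with meet $0$. One more application of (1) gives (3).

For (4), fix $x,x',y',\varrho$ and $F=\{y_1,\dots,y_n\}$. Put $r_i=\varrho(x,y_i)$ and $r_0=\bigvee_{y\notin F}\varrho(x,y)$, and use the triples $(r_0,1,1)$ and $(r_i,\Phi(y_i),\Phi(y'))$. Given a $\Box$-solution $(u,v)$, let
$$\psi=f_0(1)\vee f_1(\Phi)\vee\dots\vee f_n(\Phi).$$
Then $([\varrho]\psi)(x)\ge u$ and $([\varrho]\psi)(x')\le(\varrho(x',y')\Rightarrow v)$. Hence $Z(x,x')\otimes\varrho(x',y')\le(u\Rightarrow v)$. Taking meets over the solutions, over $\Phi$ and over $F$, as before, gives (4).

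**(a) implies (c).** Take two one-state models without transitions, in which $p_1,\dots,p_n$ have the values $\bar a$ and $\bar b$. The greatest fuzzy directed simulation has the value $\bar a\Rightarrow\bar b$. The formula $g(p_1,\dots,p_n)$ shows that each $g\in\Gamma$ is non-expansive.

The remaining models have one action. Each consists of a root ($x$ or $x'$), where all propositions are $0$, and of successors of the root, called *leaves*. We use three facts.

- (F1) For each formula $\psi$, a single term function $f$ computes the value of $\psi$ at every leaf from the values of finitely many propositions there.
- (F2) For leaves $y,y'$ and every fuzzy directed simulation $Z$, we have $Z(y,y')\le\bigwedge_p(p(y)\Rightarrow p(y'))$.
- (F3) $Z_\Gamma(x,x')$ is the meet of $\varphi(x)\Rightarrow\varphi(x')$ over the formulas $\varphi$ that begin with a modality.

For (F1), replace boxes by $1$ and diamonds by $0$. Fact (F2) is (2), and (F3) holds because term functions are non-expansive.

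Let $X$ be a test. For each $i$, take a separate block of propositions of the same length as $\bar s_i$. Let $\bar s$ and $\bar t$ be the concatenations of the $\bar s_i$ and of the $\bar t_i$.

*$\Diamond$-solutions.* Give $x$ two successors of degree $1$: a leaf $y$ with the values $\bar s$, and a leaf with all values $0$. For each $i$, give $x'$ a successor $y'_i$ of degree $r_i$, with the values $\bar t_i$ on block $i$ and $1$ elsewhere. By (a), (3) and (F2), $Z_\Gamma(x,x')\le w(X)$.

For $\psi$ and $f$ as in (F1), we have $([\varrho]\psi)(x)\le f(\bar0)\le([\varrho]\psi)(x')$, so boxes contribute $1$ to the meet in (F3). Put $u=(\langle\varrho\rangle\psi)(x)=f(\bar s)$ and $v=(\langle\varrho\rangle\psi)(x')$. Then $(u,v)$ is a $\Diamond$-solution, with $f_i$ obtained from $f$ by substituting $1$ outside block $i$. By (F3), the infimum over the $\Diamond$-solutions is at most $w(X)$.

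*$\Box$-solutions.* For each $i$, give $x$ a successor $y_i$ of degree $r_i$, with the values $\bar s_i$ on block $i$ and $0$ elsewhere. Give $x'$ two successors of degree $1$: a leaf $y'$ with the values $\bar t$, and a leaf with all values $1$. By (a), (4) and (F2), $Z_\Gamma(x,x')\le w(X)$.

Now $(\langle\varrho\rangle\psi)(x)\le f(\bar1)\le(\langle\varrho\rangle\psi)(x')$. Put $u=([\varrho]\psi)(x)$ and $v=([\varrho]\psi)(x')=f(\bar t)$. Then $(u,v)$ is a $\Box$-solution, with $f_i$ obtained by substituting $0$ outside block $i$. By (F3), $\Gamma$ passes $X$.

*Right-continuity.* Given $a,b,Y$ as in (1), take propositions $p_c$ for $c\in Y$. Give $x$ two successors of degree $1$: a leaf $y$ with all values $1$, and a leaf with all values $0$. Give $x'$ a successor $y'$ of degree $a$ with $p_c(y')=c$, and a successor of degree $b$ with all values $1$. As before, $Z_\Gamma(x,x')\le(a\otimes\bigwedge Y)\vee b$, and boxes contribute $1$ in (F3).

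Given $\psi$, choose $c\in Y$ below the indices of the finitely many propositions in (F1). Then $c\otimes\psi(y)\le\psi(y')$, and so
$$\big((a\otimes c)\vee b\big)\otimes(\langle\varrho\rangle\psi)(x)\le(\langle\varrho\rangle\psi)(x').$$
Thus $\bigwedge_{c\in Y}((a\otimes c)\vee b)\le Z_\Gamma(x,x')$, which gives the non-trivial inequality in (1).

**The additional assertions.** If $\mathcal L$ is linear, keep in each triple only one coordinate at which $\bar s_i\Rightarrow\bar t_i$ is attained. The resulting simple test has the same value, and its solutions solve the original test.

If $L=[0,1]$, replace $Y$ by a countable coinitial subset. Each pair of models above then uses a finite or countable list $p_0,p_1,\dots$ of propositions. In the given signature, fix $p$ and $\varrho$ and interpret all other symbols as $0$. Replace each leaf by a $\varrho$-path with transitions of degree $1$, whose $k$-th state carries the former value of $p_k$ as the value of $p$.

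On a path, both modalities read the next state, or are constant at the last state. So (F1) still holds. Fact (F2) holds because, by (3), $Z$ does not decrease along two parallel paths. Fact (F3) is unaffected.

For non-expansiveness, use two paths carrying $\bar a$ and $\bar b$ and the formula $g(p,\langle\varrho\rangle p,\dots,\langle\varrho\rangle^{n-1}p)$. Giving the degree $\bar a\Rightarrow\bar b$ to corresponding states, and $0$ to all other pairs, defines a fuzzy directed simulation. The required inequality follows. ∎

### Auxiliary lemmas

From now on, $\otimes$ is a continuous t-norm, the members of $\Gamma$ are non-expansive, and all tests are simple. Lemma 3.2 justifies these assumptions in all the remaining proofs.

Write $(s,t)\vdash(s',t')$ if some unary term function $f$ satisfies $f(s)\ge s'$ and $f(t)\le t'$. This relation is transitive, since term functions are monotone. Let
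$$D_\mu=\{c\mid\mu_c\text{ is a term function}\},\qquad D_\nu=\{c\mid\nu_c\text{ is a term function}\}.$$
Both sets contain $1$ and are closed under $\otimes$.

**Lemma A.1.** *Let $e_0<e_1$ be idempotents. Suppose that $D_\mu$ and $D_\nu$ are dense in $[e_0,e_1]$, and that $(s,t)\vdash(1,e_0)$ whenever $t<\min(s,e_0)$. Then $\Gamma$ passes every test $X$ with $e_0\le w(X)<e_1$.*

*Proof.* Let $w(X)<v<e_1$. It suffices to show that $(1,v)$ is a solution of both kinds. For each triple $(r,s,t)$ of $X$, we first find $z$ with $(s,t)\vdash(1,z)$ and $r\otimes z<v$.

If $r<v$, take $z=1$. Otherwise $(s\Rightarrow t)<e_1$, because $r\otimes e_1\ge v$. Hence $t<s_0$, where $s_0=\min(s,e_1)$. If $t<e_0$, take $z=e_0$. If $t\ge e_0$, then (T1) and density give
$$(s\Rightarrow t)=(s_0\Rightarrow t)=\inf\{a\Rightarrow t\mid a\in D_\nu,\ t<a<s_0\}.$$
By continuity, one of these $a$ satisfies $r\otimes(a\Rightarrow t)<v$. Take $z=(a\Rightarrow t)$ and use $\nu_a$. Thus $(1,v)$ is a $\Diamond$-solution.

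To see that it is a $\Box$-solution, we show $(1,z)\vdash(r,v)$. If $z\le v$, use the identity. Otherwise $r<e_1$, because $e_1\otimes z>v$. Then $r_0=\max(r,e_0)$ lies in $[e_0,e_1)$ and $r_0\otimes z<v$. By density and continuity, some $c\in D_\mu$ satisfies $c>r_0$ and $c\otimes z<v$. Use $\mu_c$. ∎

**Lemma A.2.** *Let $I=(\alpha,\beta)$ be a product component, and let $S\subseteq D_\mu$ and $T\subseteq D_\nu$. Let $H$ be the additive monoid generated by $\theta(S\cap I)$ and $-\theta(T\cap I)$.*

1. *If $c\in I$ and $\theta c\in H$, then $c\in D_\mu$. If $c\in I$ and $-\theta c\in H$, then $c\in D_\nu$.*
2. *If $S$ and $T$ both meet $I$ and $H$ generates a dense subgroup of $\mathbb R$, then $D_\mu$ and $D_\nu$ are dense in $I$.*

*Proof.* Every element of $H$ has the form $\theta a-\theta b$, with $a\in D_\mu$, $b\in D_\nu$ and $a,b\in I\cup\{1\}$. Put $f=\nu_b\circ\mu_a$. Below $\alpha$, the maps $f$, $\mu_c$ and $\nu_c$ are the identity by (T1). For $x\ge\alpha$,
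$$\theta f(x)=\max\{0,\theta x+\theta a-\theta b\}.$$
If $\theta a-\theta b=\theta c$, this gives $f=\mu_c$. If $\theta a-\theta b=-\theta c$, it gives $f(x)=\nu_c(x)$ for $x<c$. In that case, for $x\ge c$ we have $a\otimes x\ge b$, so $f(x)=1=\nu_c(x)$. This proves the first assertion.

For the second, it suffices to show that $H$ is dense. Given $0\ne h\in H$, take $h'\in H$ of the opposite sign. By Dirichlet's approximation theorem, $|mh+nh'|$ is arbitrarily small for suitable positive integers $m,n$. So the elements $(m-1)h+nh'$ of $H$ approach $-h$. The closure of $H$ is therefore a closed subgroup containing $H$, and it equals $\mathbb R$. ∎

When $\Gamma$ consists of constants and unary connectives, a *word* is a composition, possibly empty, of unary members of $\Gamma$, which are called its *letters*. The next lemma is the two-point argument familiar from the lattice form of the Stone–Weierstrass theorem.

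**Lemma A.3.** *Let $\Gamma$ consist of constants and unary connectives. If $(s,t)\vdash(s',t')$ and $t'<s'$, then some word $h$ satisfies $h(s)\ge s'$ and $h(t)\le t'$.*

*Proof.* On a chain, monotone unary maps commute with $\wedge$ and $\vee$. So a witnessing term function is a finite join of finite meets of words and constants. Choose a meet whose value at $s$ is at least $s'$. Its value at $t$ is at most $t'$, so one of its members $h$ satisfies both inequalities. Since $t'<s'$, this member is not constant. ∎

### Proof of Theorem 4.1

**Sufficiency.** Let $e_1=\alpha$ if there is a product component of the form $(\alpha,1)$, and let $e_1=1$ otherwise. The sets $D_\mu$ and $D_\nu$ meet every non-empty open subinterval of $[0,e_1]$, for the following reasons.

- For intervals contained in $E$, use (i) and the equality $\mu_c(x)=c\wedge x$ for $c\in C\cap E$.
- In a Łukasiewicz component, the $n$-th $\otimes$-power of $a$ has the $\theta$-value $\min(1,n\,\theta a)$. So both sets are dense there by (ii).
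- In a product component with $\beta<1$, both sets are dense by (iii) and Lemma A.2.

By Lemma A.1 with $e_0=0$, every test of value less than $e_1$ is passed. It remains to treat a product component $(\alpha,1)$ and a test $X$ with $\alpha\le w(X)<1$. Fix reals $0<\varepsilon<m<\theta w(X)$, and put $w_0=\theta^{-1}(m)$.

We first move the test into the component. Replace each triple $(r,s,t)$ by $(\max(r,w_0),s_0,t_0)$, where
$$(s_0,t_0)=\begin{cases}(1,1)&\text{if }s\le t,\\(s,t)&\text{if }\alpha<t<s,\\(s,\,s\otimes w_0)&\text{if }\alpha=t<s,\\(1,w_0)&\text{if }t<\min(s,\alpha).\end{cases}$$
In each case $(s,t)\vdash(s_0,t_0)$. In the last case, this is witnessed by $\nu_a$ with $a\in D_\nu$ and $t<a<\min(s,\alpha)$. Hence solutions of the new test solve $X$. The new test has value at most $w_0$, and its entries lie in $(\alpha,1]$. Let $\delta_i,\sigma_i,\tau_i$ be the $\theta$-values of its $i$-th triple. They are finite, and
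$$\delta_i+\tau_i-\sigma_i\ge m.\tag{6}$$

Let $H$ be as in Lemma A.2. We claim that, for any reals $\xi_1,\dots,\xi_n$, there are $N>0$ and positive $k_i\in H$ with
$$N-\varepsilon<\xi_i+k_i\le N\quad\text{for all }i.$$
Indeed, $H-H$ is dense by (iii), so there are $h_i,h'_i\in H$ with $-\varepsilon<\xi_i+h_i-h'_i\le0$. Take $a\in S\cap(\alpha,1)$ and a large integer $q$, and put
$$N=q\,\theta a+\sum_jh'_j,\qquad k_i=q\,\theta a+h_i+\sum_{j\ne i}h'_j.$$
This proves the claim. By Lemma A.2, there are term functions $f_i$ that add $k_i$ to the $\theta$-value. Define $u$ and $v$ by $\theta u=N$ and $\theta v=N+m-\varepsilon$, and use (6) as follows.

- With $\xi_i=\sigma_i$, we get $\sigma_i+k_i\le\theta u$ and $\delta_i+\tau_i+k_i>\theta v$. So $(u,v)$ is a $\Diamond$-solution.
- With $\xi_i=\sigma_i-\delta_i$, we get $\sigma_i+k_i\le\delta_i+\theta u$ and $\tau_i+k_i>\theta v$. So $(u,v)$ is a $\Box$-solution.

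In both cases $\theta(u\Rightarrow v)=m-\varepsilon$. Letting $m\to\theta w(X)$ and $\varepsilon\to0$ shows that $X$ is passed.

**Necessity.** Suppose that $\Gamma(C,S,T)$ passes all tests. We begin with two observations about a component $I=(\alpha,\beta)$.

*Observation 1. If $w(X)\in I$ and $0<\varepsilon<\theta w(X)$, then $X$ has a solution $(u,v)$ of each kind with $u,v\ge\alpha$ and $\theta v-\theta u>\theta w(X)-\varepsilon$.*

Choose a solution with $(u\Rightarrow v)<\theta^{-1}(\theta w(X)-\varepsilon)$. By (5), $(u\Rightarrow v)\in I$. Hence $v<u$, and $v\ge\alpha$ by (T1). Now apply (T2).

*Observation 2. Let $s,t,s',t'\ge\alpha$, with $\theta s<\theta t<\infty$ and $\theta s'<\theta t'$. If $(s,t)\vdash(s',t')$, then*
$$[\theta s',\theta t']\subseteq[\theta s+k,\ \theta t+k],$$
*where $k$ is a finite sum of terms $\theta a$ with $a\in S\cap I$ and terms $-\theta a$ with $a\in T\cap I$. Each $a$ in this sum satisfies $\theta a+(\theta t'-\theta s')\le\ell$.*

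Take a word $h$ from Lemma A.3. A letter with index $a\le\alpha$ is constant on $[\alpha,1]$, and every other letter maps $[\alpha,1]$ into itself. As $h(s)>h(t)$, all indices exceed $\alpha$. Letters with $a\ge\beta$ do not change $\theta$-values.

Follow the interval $J$ between the $\theta$-values of the two arguments as the letters are applied. Its length never increases, and at the end it contains $[\theta s',\theta t']$. So its length is always at least $\theta t'-\theta s'$. A letter with $a\in I$ therefore replaces $J$ by $(J\pm\theta a)\cap[0,\ell]$, with $+$ for $\mu_a$ and $-$ for $\nu_a$. This interval has length at most $\ell-\theta a$, and the observation follows.

In Steps 1 and 2, let $\delta,d>0$ satisfy $\delta+d<\ell$, let $0<\varepsilon<\min(\delta,d)$, and let $\theta r=\delta$.

*Step 1: multiplications in a component.* Let $\theta t=d$. By Observation 1, the test $\{(r,1,t)\}$ has a $\Box$-solution with $\theta v-\theta u>\delta+d-\varepsilon$. Then $(1,t)\vdash(r\otimes u,v)$ and
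$$\theta(r\otimes u)=\theta u+\delta<\theta v-(d-\varepsilon).$$
Observation 2 gives $k\ge\theta v-d>0$. Hence some $a\in S\cap I$ satisfies $\theta a+d-\varepsilon\le\ell$. In particular, $S\cap I\ne\emptyset$. If $\ell=1$, letting $d\to1$ shows that $S\cap I$ accumulates at $\beta$.

*Step 2: implications in a Łukasiewicz component.* Let $\ell=1$ and $\theta s=1-d$. The test $\{(r,s,\alpha)\}$ has a $\Diamond$-solution with $\theta v-\theta u>\delta+d-\varepsilon$. Then $(s,\alpha)\vdash(u,\,r\Rightarrow v)$ and
$$\theta(r\Rightarrow v)=\theta v-\delta>\theta u+d-\varepsilon.$$
Observation 2 gives $1-d+k\le\theta u<1-\delta-d+\varepsilon$, so $k<0$. Hence some $a\in T\cap I$ satisfies $\theta a\le1-d+\varepsilon$. Letting $d\to1$ completes the proof of (ii).

*Step 3: density in a product component.* Suppose that the group in (iii) is not dense. It is non-zero by Step 1, so it equals $\lambda\mathbb Z$ for some $\lambda>0$. Take the test $\{(1,s_1,t_1),(1,s_2,t_2)\}$ with
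$$[\theta s_1,\theta t_1]=[0,\lambda/3],\qquad[\theta s_2,\theta t_2]=[\lambda/2,5\lambda/6].$$
By Observation 1, it has a $\Diamond$-solution with $\theta u<\theta v$. By Observation 2, $\theta u$ belongs to both $[0,\lambda/3]+\lambda\mathbb Z$ and $[\lambda/2,5\lambda/6]+\lambda\mathbb Z$. These sets are disjoint, a contradiction.

*Step 4: $T$ meets $(c,d)$ for all idempotents $c<d<1$.* Suppose not, and choose $c<t<s<d$. By (T1), the test $\{(1,s,t),(d,1,1)\}$ has the value $d<1$. So it has a $\Diamond$-solution with $v<u$. By (5), $\min(d,u)\le v$, whence $d\le v$. Lemma A.3 gives a word $h$ with $h(s)\ge u>d$ and $h(s)>h(t)$.

Letters with index at most $c$ are constant on $[c,d)$. The other letters are the $\mu_a$ with $a>c$ and the $\nu_a$ with $a\ge d$, and these map $[c,d)$ into itself. Thus $h(s)=h(t)$ or $h(s)<d$, a contradiction. This completes (iii) and proves the part of (i) that concerns $T$.

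*Step 5: $C\cup S$ meets $(c,d)$ whenever $c<d$ and $[c,d]\subseteq E$.* Suppose not. The set $K=[0,c]\cup[d,1]$ contains $0$, $1$ and $C\cup S$, and it is closed under $\wedge$, $\vee$ and $\otimes$. It is also closed under every $\nu_a$. Indeed, if $x\ge d$ or $x\ge a$, then $(a\Rightarrow x)\ge d$. If $x\le c$ and $x<a$, then $a\Rightarrow x$ is below every element of $(c,d]$ by (T1). Hence $f(1)\in K$ for every unary term function $f$.

For $c<r<d$, the test $\{(r,1,1)\}$ has a $\Box$-solution with $(u\Rightarrow v)<d$. Then $v<u$, $v<d$ and $\min(r,u)\le f(1)\le v$ for some term function $f$. This gives $r\le f(1)<d$, a contradiction. ∎

### Proof of Lemma 5.2

Starting from $h_0(x)=0$ and putting $h_{n+1}(x)=A(x,h_n(x))$, we obtain $h_n(x)=(1-2^{-n})x$. Fix $j\ge1$ and write $b=b_j$. Then
$$f(x)=B(x,(1-b)x)$$
is a composition of the permitted kind. We examine the terms of the supremum that defines it.

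- The term with $k=j$ equals $x-b^2$, because $(1-b)x+b\ge x$.
- A term with $k<j$ is at most $x-b_k^2\le x-b^2$.
- For $k>j$ we have $b_k\le b^2$, so the term is at most $x-bx+b^2$. This is at most $x-b^2$ when $x\ge2b$.

Thus $\max\{0,x-b^2\}\le f(x)\le x$ for all $x$, and $f(x)=x-b^2$ for $x\ge2b$. By induction, the iterates of $f$ satisfy
$$\max\{0,x-nb^2\}\le f^n(x)\le\max\{2b,x-nb^2\}.$$
Given $\delta\ge0$, take $n=\lfloor\delta/b^2\rfloor$. Then $f^n$ is uniformly within $2b$ of $x\mapsto\max\{0,x-\delta\}$. Letting $j\to\infty$ gives all downward shifts.

Conjugation by $x\mapsto1-x$ fixes $A$, exchanges $0$ with $1$, and exchanges $B$ with $B^*$. This gives all upward shifts. Since all the maps are 1-Lipschitz, the approximations can be composed. ∎

### Proof of Theorem 5.1

Clearly (c) implies (a).

**(a) implies (b).** Let $\Gamma$ be finite and expressive. Then $\otimes$ is continuous by Lemma 3.2. Suppose that it has no least positive idempotent. Since $E$ is closed, there are arbitrarily small positive idempotents. Choose one, $e$, that is at most every positive value taken by a member of $\Gamma$ on a tuple of zeros and ones.

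The set $K=\{0\}\cup[e,1]$ is closed under each $g\in\Gamma$. Indeed, let $\bar a$ be a tuple over $K$, and let $\bar b$ result from replacing its positive entries by $1$. Non-expansiveness gives
$$e\otimes g(\bar b)\le g(\bar a)\le g(\bar b),$$
so $g(\bar a)=0$ or $g(\bar a)\ge e$.

For $0<r<e$, the test $\{(r,1,1)\}$ has a $\Box$-solution with $(u\Rightarrow v)<e$. Then $u>0$, $v<e$ and $r\otimes u\le f(1)\le v$ for some term function $f$. Since $f(1)\in K$, we get $r\otimes u=0$. This is impossible, as some positive idempotent lies below both $r$ and $u$.

**(b) implies (c).** Let $e$ be the least positive idempotent. Then $(0,e)$ is a component, and its map $\theta$ is defined on all of $[0,1]$.

*The part above $e$.* If $e<1$, we put into $\Gamma$ the two connectives
$$P(y,x)=\kappa_+(y)\otimes x,\qquad Q(y,x)=\big(\kappa_-(y)\Rightarrow x\big),$$
where
$$\kappa_+(y)=e+(1-e)\frac{\min(y,e)}e,\qquad\kappa_-(y)=1-(1-e)\frac{\min(y,e)}e.$$

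To check that they are non-expansive, let $z\otimes y\le y'$ and $z\otimes x\le x'$. If $\min(y,e)\le y'$, then $\kappa_+(y)\le\kappa_+(y')$ and $\kappa_-(y')\le\kappa_-(y)$. The required inequalities then follow from those for the maps $\mu_a$ and $\nu_a$. Otherwise $z<e$ by (T1), so $z\otimes c=z$ for all $c\ge e$. In this case,
$$z\otimes P(y,x)=\kappa_+(y')\otimes z\otimes x\le P(y',x'),$$
$$\kappa_-(y')\otimes z\otimes Q(y,x)=z\otimes\kappa_-(y)\otimes Q(y,x)\le z\otimes x\le x',$$
as required. Substituting variable-free terms for $y$ yields the following.

(∗) If the values of variable-free terms are dense in $[0,e]$, then $D_\mu$ and $D_\nu$ are dense in $[e,1]$.

*Case 1: $(0,e)$ is a product component.* Add $\mu_a$ and $\nu_b$, where $a,b\in(0,e)$ and $\theta a/\theta b$ is irrational. By Lemma A.2, $D_\mu$ and $D_\nu$ are dense in $[0,e]$. Each $c\in D_\mu$ is the value of a variable-free term, since $c=\mu_c(1)$. So both sets are dense in $[0,1]$ by (∗). By Lemma A.1 with $e_0=0$ and $e_1=1$, all tests are passed. At most four connectives have been used.

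*Case 2: $(0,e)$ is a Łukasiewicz component.* For $F\in\{A,B,B^*\}$, add the connective
$$\hat F(x,y)=\theta^{-1}\big(F(\theta x,\theta y)\big)\in[0,e].$$
If $e<1$, also add $\nu_b$, where $\theta b=\frac12$. This makes at most six connectives.

Each $\hat F$ is non-expansive. Indeed, $z\otimes x\le x'$ and $z\otimes y\le y'$ imply $\theta x'\le\theta x+\theta z$ and $\theta y'\le\theta y+\theta z$. As $F$ is monotone and 1-Lipschitz,
$$\theta\hat F(x',y')\le\min\{1,F(\theta x,\theta y)+\theta z\}=\theta\big(z\otimes\hat F(x,y)\big).$$
Both arguments of $\theta$ here lie in $[0,e]$, so $z\otimes\hat F(x,y)\le\hat F(x',y')$.

Every unary function $F$ composed from $0,1,A,B,B^*$ has a term function $f$ with $\theta\circ f=F\circ\theta$. By (T2), $\theta(r\otimes(s\Rightarrow x))$ is obtained from $\theta x$ by two shifts. So, by Lemma 5.2, for all $r,s$ and $\eta>0$ there is a term function $f_{r,s}$ with
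$$\big|\theta f_{r,s}(x)-\theta\big(r\otimes(s\Rightarrow x)\big)\big|\le\eta\quad\text{for all }x.\tag{7}$$

Let $X$ be a test with $w(X)<e$, and put $m=\theta w(X)>0$. For $0<\eta<m/2$, define $u,v\in(0,e)$ by $\theta u=\eta$ and $\theta v=m-\eta$. For each triple $(r,s,t)$ of $X$, (7) gives
$$\theta f_{1,s}(s)\le\theta u,\qquad\theta\big(r\otimes f_{1,s}(t)\big)\ge\theta v,$$
$$\theta f_{r,s}(s)\le\min\{1,\theta r+\eta\}=\theta(r\otimes u),\qquad\theta f_{r,s}(t)\ge\theta v.$$
Since $u$, $v$ and $r\otimes u$ are less than $e$, the first line shows that $(u,v)$ is a $\Diamond$-solution, and the second that it is a $\Box$-solution. As $\theta(u\Rightarrow v)=m-2\eta$ and $\eta$ is arbitrarily small, $X$ is passed. If $e=1$, the proof is complete.

Suppose $e<1$. By (7), the values $f_{r,1}(1)$ are dense in $[0,e]$ as $r$ and $\eta$ vary. By (∗), $D_\mu$ and $D_\nu$ are dense in $[e,1]$.

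Now let $t<\min(s,e)$, so that $\theta s<\theta t$. Take the shift that sends the midpoint of $[\theta s,\theta t]$ to $\frac12$. A sufficiently close approximation gives a term function $f$ with $\theta f(s)<\frac12<\theta f(t)$, that is, $f(t)<b<f(s)$. Then $\nu_b(f(s))=1$, and $\nu_b(f(t))<e$ by (T1). Hence $(s,t)\vdash(1,e)$. By Lemma A.1 with $e_0=e$ and $e_1=1$, the remaining tests are passed. ∎

### Proof of Proposition 5.3

Suppose that such a set $\Gamma$ is expressive. Its unary members are non-expansive, which here means monotone and 1-Lipschitz. The identity is the only such map with $g(1)-g(0)=1$. So there is $\gamma\in[0,1)$ with $g(1)-g(0)\le\gamma$ for all the other unary $g\in\Gamma$. Consequently, every word is either the identity or has a range of length at most $\gamma$.

Choose $\gamma<d<1$, $0<\delta<1-d$ and $0<\varepsilon<\min(\delta,d-\gamma)$. Put $r=1-\delta$ and $t=1-d$. The test $\{(r,1,t)\}$ has the value $1-\delta-d$, so it has a $\Box$-solution with $u-v>\delta+d-\varepsilon$. Then $(r\otimes u)-v>\gamma$ and $v<t$. By Lemma A.3, some word $h$ satisfies $h(1)-h(t)>\gamma$ and $h(t)<t$. The first inequality forces $h$ to be the identity, which contradicts the second. ∎
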